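# THE BILINEAR METHOD FOR CONVEX FORMS OF HIGH DEGREE: EXACT ASYMPTOTICS OF THE GAP

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Konno [5] deepened the cut of Tui [9] by using a special property of a convex quadratic function: its maximum over a polytope $X$ equals the maximum of the associated bilinear function over $X\times X$. A convex form (homogeneous polynomial) of degree $2d$ also has an associated symmetric function of two points, of degree $d$ in each. Let $A_d$ be the worst ratio between the maximum of this function and the maximum of the form. Konno's theorem gives $A_1=1$, and the size of $A_d$ tells how far it can be extended.

The same constant was studied by El Khadir [4] as the best constant in a generalized Cauchy–Schwarz inequality. He proved that it is finite, that $A_2=A_3=1$, and that $A_d>1$ for even $d\ge4$. His numerical values for $d\le8$ all lie between $1.000$ and $1.061$. He conjectured that $A_d=1$ for every odd $d$ and asked for its value for even $d>4$. Classes of forms with an exact multilinear relaxation are studied in [2]. For forms which need not be convex, Dimant, Galicer and Rodríguez [3] showed that polarization on the real $\ell_1$ plane can increase the norm exponentially.

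In this paper, we will prove that, as $d\to\infty$,

$$A_d=(C+o(1))\,\frac{\rho^{\,d}}{d^2},\qquad \rho=\tfrac12e^{4G/\pi}=1.6049\ldots,$$

where $G$ is Catalan's constant and $C\approx0.61$ is given by an explicit integral. The lower bound is attained by forms in two variables on a line segment. This answers El Khadir's question asymptotically and shows that his conjecture fails for all sufficiently large odd $d$. We do not estimate the rate at which the $o(1)$ term vanishes.

We will first reduce the problem to one about a single coefficient of a binary form. We then construct nearly worst forms and prove a matching upper bound. The last section compares Konno's and Tui's step lengths at the origin. The use of an outer function and of a geometric mean follows Szegő's method [7] and its versions for varying weights [8]. The main additional work is to account exactly for convexity.

## 2. Convex Forms and the Associated Two-Block Program

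We will consider the program

$$\max\{p(x)\mid x\in X\},\tag{2.1}$$

where $p$ is a convex form of degree $n=2d$ in any number of variables and $X$ is a non-empty polytope. Such a form is non-negative. Let $T$ be the symmetric $n$-linear form with $T(x,\dots,x)=p(x)$. Let $\phi(x_1,x_2)$ be its value when $d$ arguments equal $x_1$ and the other $d$ equal $x_2$. The associated program is

$$\max\{\phi(x_1,x_2)\mid x_1\in X,\ x_2\in X\}.\tag{2.2}$$

**Definition 2.1.** $A_d$ is the least constant $A$ such that the value of (2.2) is at most $A$ times the value of (2.1), for all such $p$ and $X$.

**Definition 2.2.** A convex binary form $p(x,y)$ is *normalized* if $p(1,0)\le1$ and $p(0,1)\le1$. For any binary form of degree $2d$, we write $[p]$ for the coefficient of $x^dy^d$.

The reduction to two variables below is that of [4].

**Lemma 2.1.** $A_d$ is the supremum of $[p]/\binom{2d}{d}$ over normalized forms of degree $2d$. It is also the least constant for which all convex forms of that degree satisfy

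$$\phi(x_1,x_2)\le A_d\sqrt{p(x_1)p(x_2)}.\tag{2.3}$$

*Proof.* Call the supremum $a$. If $\lambda_i>0$ and $\lambda_i^n\ge p(x_i)$, then $p(xx_1/\lambda_1+yx_2/\lambda_2)$ is normalized. Its middle coefficient is $\binom{2d}{d}\phi(x_1,x_2)/(\lambda_1\lambda_2)^d$. Hence (2.3) holds with constant $a$. Any constant valid in (2.3) is valid in Definition 2.1. Finally, a normalized form is at most $1$ on the segment joining $e_1$ and $e_2$, and $\phi(e_1,e_2)=[p]/\binom{2d}{d}$. Thus $a\le A_d$. ||

To state the result, define for $-1<s<1$

$$m(s)=\frac{2}{\pi(1+s^2)},\qquad \nu(s)=\frac{2\operatorname{artanh}s}{\pi s},\qquad g(s)=\frac12-\frac2\pi s\arctan s+\frac1\pi\log\frac{1+s^2}{2}.$$

Integrals with respect to $s$ are over $(-1,1)$. We have $\int m\,ds=1$ and $\nu\ge 2/\pi$. Also $g''=-m$, $g(\pm1)=0$ and $g'(\pm1)=\mp\frac12$, so that $g$ is comparable to $1-s^2$. Put

$$\gamma=\frac12-\frac1\pi,\qquad K=\frac1{2e}\exp\int m\log\frac{m}{g\nu^2}\,ds.$$

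**Theorem 2.2.** With $\rho=\frac12e^{4G/\pi}$,

$$\lim_{d\to\infty}\frac{d^2A_d}{\rho^{\,d}}=C:=\frac{K}{4\sqrt\gamma}.$$

The proof occupies Sections 3 to 5. We will need another expression for $K$. Let $v$ solve

$$v''=m/g,\qquad v(\pm1)=0.$$

This function is even, convex and continuous on $[-1,1]$, and $v'$ grows only logarithmically at $\pm1$. Integration by parts gives $\int mv\,ds=-\int gv''ds=-1$. Therefore

$$K=\exp\int m\log\Omega\,ds,\qquad \Omega=\frac{e^vv''}{2\nu^2}.\tag{2.4}$$

A binary form of degree $n$ will be described by the polynomial $P(z)=p(1,z)$, and also by its two *side functions*

$$f_\pm(s)=p\Big(\frac{1-s}2,\pm\frac{1+s}2\Big)=\frac{P(t)}{(1+|t|)^n},\qquad t=\pm\frac{1+s}{1-s}.\tag{2.5}$$

These are its restrictions to two sides of the square $|x|+|y|=1$. We use (2.5) to regard a function of $t$ as a function of $s$ on either side, and we often omit the sign. On each side,

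$$\frac{|dt|}{\pi(1+t^2)}=\frac12m(s)\,ds.\tag{2.6}$$

By Euler's identity, the Hessian of $p$, in the basis consisting of the point in (2.5) and its $s$-derivative, is

$$\begin{pmatrix}n(n-1)f&(n-1)f'\\(n-1)f'&f''\end{pmatrix}.\tag{2.7}$$

In particular, $p$ is convex if $f>0$ and $ff''-f'^2\ge0$ on both sides (compare [6]).

## 3. An Extremal Function for the Square

For $-\pi/2<\arg z<3\pi/2$, using the corresponding branch of the logarithm, let

$$E(z)=2\exp\int_1^z\frac{\zeta-1-(2i/\pi)\log\zeta}{\zeta^2-1}\,d\zeta.$$

The singularities of the integrand at $\pm1$ are removable. The function $E$ is an explicit version of the extremal function of a planar norm; see Baran [1].

**Lemma 3.1.**

(i) For real $t$, we have $E(t)=(1+|t|)e^{i\theta}$, where $d\theta/ds=\mp\nu(s)$ on the side $\pm$.

(ii) Let $P$ be a complex polynomial of degree at most $k$ with $|P(t)|\le(1+|t|)^k$ on the real line. Then $|P(z)|\le|E(z)|^k$ for $\operatorname{Im}z\ge0$. In particular, $|1\pm z|\le|E(z)|$ and $|z+i|\le|E(z)|$ there.

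(iii) For $0\le\alpha\le\pi$, we have $E(e^{i\alpha})=e^{i\alpha/2+u(\alpha)}$ with $u$ real. The function $u$ has its unique maximum at $\pi/2$, where $e^u=2\sqrt\rho$ and $u''=-\gamma$.

*Proof.* The integrand is integrable at $0$ and equals $1/\zeta+O(|\zeta|^{-2}\log|\zeta|)$ at infinity. Thus $E$ is continuous and non-zero on the closed upper half-plane, and $E(z)/z$ has a finite non-zero limit at infinity.

On the real line, the real part of the integrand is the derivative of $\log(1+|t|)$. Its imaginary part is $-(2/\pi)\log|t|/(t^2-1)$. Changing variables by (2.5) gives (i). The maximum principle for $P/E^k$ gives (ii).

On the unit circle,

$$\frac d{d\alpha}\log E(e^{i\alpha})=\frac i2+\frac{\cos\alpha-1+2\alpha/\pi}{2\sin\alpha}.$$

The last fraction is positive on $(0,\pi/2)$ and negative on $(\pi/2,\pi)$, and its derivative at $\pi/2$ is $-\gamma$. Since $\int_0^{\pi/2}(\alpha/\sin\alpha)\,d\alpha=2G$, we get $u(\pi/2)=\frac12\log2+2G/\pi$. ||

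By (iii) and Cauchy's formula, a real binary form of degree $n$ satisfies

$$[p]=\frac1\pi\int_0^\pi\operatorname{Re}\frac{P(e^{i\alpha})}{E(e^{i\alpha})^n}\;e^{nu(\alpha)}\,d\alpha.\tag{3.1}$$

Laplace's method and Stirling's formula give

$$\frac1\pi\int_0^\pi e^{nu(\alpha)}d\alpha=(1+o(1))\,M_d,\qquad M_d=\binom{2d}{d}\frac{\rho^{\,d}}{\sqrt\gamma}.\tag{3.2}$$

The part of this integral outside any fixed neighborhood of $\pi/2$ is exponentially small compared with $M_d$, and so is $2^n$. Since $n^2=4d^2$, Theorem 2.2 says that the supremum of $[p]$ over normalized forms is $(K+o(1))M_d/n^2$.

The next lemma is a variant of Szegő's extremal construction. It will be used for both bounds.

**Lemma 3.2.** Let $V$ be continuous on $(-1,1)$, with $\log V$ integrable and $V\ge c(1-s^2)$ for some $c>0$. Let $0<\eta<1$. Then there is a rational function $\omega$ such that

(i) its only pole is $-i$;

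(ii) it has zeros of order $5$ at $0$ and $\infty$, and no other zero in the closed upper half-plane;

(iii) $|\omega|\le V$ on both sides, and $\omega(i)\ge(1-\eta)\exp\int m\log V\,ds$.

*Proof.* Identify the extended real line with the circle by $t=\tan(\beta/2)$, and put $b=\sin^2\beta$. This function is comparable to $(1-s^2)^2$. Hence $V^2/b^5$ tends to infinity at $t=0$ and $t=\infty$, and $V_L=\min(V^2/b^5,L)$ is positive and continuous on the circle.

Choose a trigonometric polynomial $B$ with $(1-\eta)V_L\le B\le V_L$. By the Fejér–Riesz theorem [7], $b^5B=|U(e^{i\beta})|^2$ for a polynomial $U$ with $U(0)>0$ and no zero in the open unit disc. Put

$$\omega(z)=U\Big(\frac{1+iz}{1-iz}\Big).$$

Only the bound on $\omega(i)$ remains to be checked. Jensen's formula and (2.6) give

$$\log\omega(i)\ge\tfrac12\log(1-\eta)+\int m\log\min\big(V,\sqrt{Lb^5}\big)\,ds.$$

By monotone convergence, the bound holds for large $L$. ||

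## 4. Construction of Nearly Worst Forms

Fix $0<\eta<1$. Our form will have three ingredients. A smooth profile supplies curvature along the sides of the square. An oscillation of amplitude $O(n^{-2})$ uses up nearly all this curvature and produces the large coefficient. A correction at the corners keeps $p(1,0)$ and $p(0,1)$ close to $1$. All auxiliary functions are chosen before $n$ tends to infinity.

**Lemma 4.1.** There is an even polynomial $w$ with $w(\pm1)=1$ such that $w$ and $S=w''-w'^2/w$ are positive on $[-1,1]$, and

$$\exp\int m\log\frac{S}{2\nu^2}\,ds>(1-\eta)K.$$

*Proof.* Let $v_L''=\min(v'',L)$ and $v_L(\pm1)=0$. Then $v_L\in C^2[-1,1]$ and $v_L\ge v$. For $w=e^{v_L}$ we have $S=e^{v_L}v_L''>0$. By (2.4) and monotone convergence, the required inequality holds for large $L$. Now approximate $e^{v_L}$ in $C^2[-1,1]$ by even polynomials equal to $1$ at $\pm1$. ||

**Lemma 4.2.** There are real binary forms $q_n$ of degree $n=2d$ such that

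$$[q_n]\ge\big((1-\eta)^3K-o(1)\big)M_d/n^2,$$

and whose side functions $r$ satisfy, uniformly on $[-1,1]$,

$$r=o(1),\qquad r'=o(1),\qquad |r''|\le(1-\eta)S+o(1).\tag{4.1}$$

*Proof.* Take $\omega$ from Lemma 3.2 with $V=(1-\eta)S/(2\nu^2)$. Then $\omega(i)\ge(1-\eta)^3K$. We will approximate $2\operatorname{Re}(\omega E^n)$ on the real line by a polynomial, in the manner of Faber polynomials.

Let $\omega^*(z)=\overline{\omega(\bar z)}$, whose only pole is $i$. Since $|E(i)|>2$, there is a closed disc $D$ about $i$, of radius less than $1/2$, on which $|1\pm z|^2<|E(z)|$. In the upper half-plane define

$$F(z)=\begin{cases}\omega E^n,&z\in D,\\ \omega E^n+\omega^*(1\pm z)^{2n}E^{-n},&z\notin D,\ \pm\operatorname{Re}z>0.\end{cases}$$

On the real line, $F=2\operatorname{Re}(\omega E^n)$. Extend $F$ by $F(\bar z)=\overline{F(z)}$. Let $\Gamma$ consist of the boundaries of $D$ and of its mirror image, together with the part of the imaginary axis outside these two discs. By the reflection principle, $F$ is holomorphic off $\Gamma$. It has continuous one-sided boundary values, and $F=O(|z|^n)$ at infinity.

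Only the term containing $\omega^*$ contributes to the jump $J_n$ of $F$ across $\Gamma$. For $a>0$, Lemma 3.1(ii) gives

$$\frac{|1\pm ia|^2}{|E(ia)|}\le\frac{1+a^2}{1+a}\le\max(1,a),$$

and the last inequality is strict for $a\ne1$. Together with the choice of $D$, this shows that

$$\frac{|J_n(\zeta)|}{\max(1,|\zeta|)^n}\le\text{const}\cdot\min(|\zeta|,|\zeta|^{-1})^5,\tag{4.2}$$

and that the left side tends to zero pointwise as $n\to\infty$.

Let $F_j$ be the Fourier coefficients of $F$ on the unit circle. They are real. Put

$$Q(z)=\sum_{j=0}^nF_jz^j,\qquad q_n(x,y)=n^{-2}x^nQ(y/x).$$

On the upper unit semicircle $|1\pm z|^2/|E|\le2$, so that $F=\omega E^n+O(2^n)$ there. By Lemma 3.1(iii) and (3.2), $F_d=(\omega(i)+o(1))M_d$. This proves the assertion about $[q_n]$.

For real $t\ne0,\pm1$, summing a geometric series gives

$$Q(t)=\frac1{2\pi i}\oint_{|\zeta|=1}F(\zeta)\,\frac{1-(t/\zeta)^{n+1}}{\zeta-t}\,d\zeta.$$

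Apply the residue theorem to the first term in the pieces into which $\Gamma$ divides the unit disc. Apply it to the second term in the exterior pieces, where that term is $O(|\zeta|^{-2})$. Exactly one residue occurs, and it contributes $F(t)$.

Let $\Gamma_0$ and $\Gamma_\infty$ be the parts of $\Gamma$ inside and outside the unit circle, suitably oriented. With $x=(1-s)/2$, $y=\pm(1+s)/2$ and $t=y/x$, we obtain

$$n^2r(s)=2\operatorname{Re}(\omega e^{in\theta})+\frac{x^{n+1}}{2\pi i}\int_{\Gamma_0}\frac{J_n(\zeta)\,d\zeta}{\zeta x-y}+\frac{y^{n+1}}{2\pi i}\int_{\Gamma_\infty}\frac{J_n(\zeta)\,d\zeta}{\zeta^{n+1}(\zeta x-y)}.\tag{4.3}$$

On $\Gamma$ we have $|\zeta x-y|\ge c\min(1,|\zeta|)$ for some $c>0$. Hence $1/(\zeta x-y)$ and its first two $s$-derivatives are $O(|\zeta|^{-3})$ on $\Gamma_0$ and $O(|\zeta|^2)$ on $\Gamma_\infty$, uniformly in $s$. By (4.2) and dominated convergence, both integrals in (4.3) tend to zero in $C^2[-1,1]$. The last two terms of (4.3) therefore have $C^2$ norm $o(n^2)$.

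Since $\omega$ vanishes to order $5$ at $s=\pm1$, we have uniformly

$$(\omega e^{in\theta})'=O(n),\qquad(\omega e^{in\theta})''=-n^2\nu^2\omega e^{in\theta}+O(n).$$

Now (4.1) follows from $2\nu^2|\omega|\le(1-\eta)S$. ||

**Lemma 4.3.** There are $\delta>0$ and an even polynomial $\Pi$ such that

$$\Phi(\tau)=2\cosh\tau+2\delta\cosh(\tau/2)+\Pi(\tau)$$

satisfies $\Phi(0)<1+\eta$, and $\Phi>0$ and $\Phi\Phi''-\Phi'^2>0$ on the real line.

*Proof.* Choose a smooth even convex function $\lambda$ which equals $|\tau|$ for $|\tau|\ge1$ and satisfies $e^{\lambda(0)}<1+\eta/2$. Put $\delta=\eta/4$ and

$$\Phi_1=e^{\lambda}+\delta e^{\tau/2}+\delta e^{-\tau/2}.$$

For a sum $\Phi_1=\sum e^{\lambda_j}$ with convex $\lambda_j$, direct expansion gives

$$\Phi_1\Phi_1''-\Phi_1'^2\ge\sum_{j<k}e^{\lambda_j+\lambda_k}(\lambda_j'-\lambda_k')^2.$$

In our case the right side is at least $ce^{3|\tau|/2}$ for some $c>0$. Moreover $\Phi_1\ge e^{|\tau|}$, and $\Phi_1,\Phi_1',\Phi_1''$ are $O(e^{|\tau|})$. The required inequalities therefore survive any perturbation which, with its first two derivatives, is at most $\varepsilon e^{|\tau|/2}$ in modulus, provided that $\varepsilon$ is small.

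It remains to approximate $h=e^\lambda-2\cosh\tau$ in this sense by an even polynomial. The function $h''$ is bounded. Polynomial multiples of $e^{-|\tau|/2}$ are dense in $C_0(\mathbb R)$, a classical case of Bernstein's approximation problem. Indeed, if a finite measure $\mu$ annihilates them, then the Fourier transform of $e^{-|\tau|/2}\mu$ is holomorphic in a strip and has all derivatives zero at $0$, so that $\mu=0$.

Thus there is a polynomial within $(\varepsilon/4)e^{|\tau|/2}$ of $h''$. Take its even part as $\Pi''$, and set $\Pi(0)=h(0)$ and $\Pi'(0)=0$. Integrating twice gives the required approximation. ||

**Theorem 4.4.** $\liminf_{d\to\infty} d^2\rho^{-d}A_d\ge C$.

*Proof.* For large even $n$, the expressions

$$W(x,y)=(x+y)^n\,w\Big(\frac{y-x}{x+y}\Big),$$

$$Z(x,y)=\delta(x+y/2)^n+\delta(x-y/2)^n+x^n\,\Pi(ny/x)$$

are forms of degree $n$. Let

$$p_0=W(x,y)+W(x,-y)+Z(x,y)+Z(y,x),\qquad p=p_0+q_n.$$

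We will show that for large $n$ both side functions of $p$ satisfy

$$f>0,\qquad \Delta(f):=ff''-f'^2>0.\tag{4.4}$$

Assume not, and take a sequence of degrees and points at which (4.4) fails. The form $p_0$ is even in each variable and symmetric in the two variables, and the estimates (4.1) have the same symmetries. We may thus assume that the points have $x=1-y$ and $0\le y=(1+s)/2\le\frac12$. Here

$$f=w(s)+r(s)+R(s),\qquad R=s^nw(1/s)+Z(x,y)+Z(y,x).$$

By (4.1), the function $f_1=w+r$ is bounded in $C^2$ and bounded away from zero, and

$$\Delta(f_1)=w(S+r'')+o(1)\ge\eta wS-o(1).\tag{4.5}$$

Put $\tau=ny$. After passing to a subsequence, one of three cases occurs.

*Case 1. $y\ge1/4$.* Then $R,R',R''$ are exponentially small, and (4.5) gives (4.4).

*Case 2. $\tau$ is bounded.* As a function of $\tau$, the side function of $p_0$ converges to

$$1+e^{-2\tau}+\delta e^{-\tau/2}+\delta e^{-3\tau/2}+e^{-\tau}\Pi(\tau)=e^{-\tau}\Phi(\tau).$$

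The convergence is locally uniform for complex $\tau$, so it holds for derivatives too. The function $r$ and its first two $\tau$-derivatives tend to zero. By Lemma 4.3, the limit is positive and its logarithm has positive second derivative. Hence (4.4) holds for large $n$.

*Case 3. $y\le1/4$ and $\tau\to\infty$.* Let $b=(x+y/2)^n=((3-s)/4)^n$, so that $b\le e^{-\tau/2}\to0$. For $j=0,1,2$ and some constant $a$, each term of $R-\delta b$ has $j$th $s$-derivative

$$O\big(n^j(1+\tau)^a(1-y)^n\big).$$

This is $o(n^jb)$, because $(1-y)^n\le b^2\le be^{-\tau/2}$. Thus $R=O(b)$, $R'=O(nb)$ and $R''\ge(\delta/16-o(1))n^2b$. In particular, $f$ is bounded below by a positive constant. For some $c>0$,

$$\Delta(f)-\Delta(f_1)=fR''+Rf_1''-2R'f_1'-R'^2\ge cn^2b-O(nb)-O(n^2b^2).$$

The right side is eventually positive, and (4.5) gives (4.4).

Each case is a contradiction. Hence $p$ is convex for large $n$, by (2.7).

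The limit in Case 2 shows that $p(1,0)$ and $p(0,1)$ tend to $\Phi(0)$. Therefore $p/(1+\eta)$ is eventually normalized. The coefficients of $p_0$ are $O(2^n)$, so Lemmas 2.1 and 4.2 give

$$\liminf_{d\to\infty}d^2\rho^{-d}A_d\ge\frac{(1-\eta)^3}{1+\eta}\,C.$$

Now let $\eta\to0$. ||

## 5. The Matching Upper Bound

We will assume in this section that $p$ is a normalized form of degree $n$. All estimates are uniform in $p$. Each side function $f$ is convex with values in $[0,1]$, and hence

$$|f'(s)|\le\frac1{1-|s|},\qquad\int(1-s^2)f''ds\le4.\tag{5.1}$$

Lemma 3.1(ii) also gives $|P|\le|E|^n$ in the upper half-plane. Testing (2.7) on the vector $(-v'/(n-1),1)$, we get

$$\sigma:=f''-2v'f'+\frac n{n-1}v'^2f\ge0.$$

Let us say that a smooth function $k$ on $(-1,1)$ has *order $a$* if $k^{(j)}=O((1-s^2)^{a-j})$ for every $j\ge0$. Orders add under multiplication, and differentiation lowers the order by one. The function $1/\nu$ has order $0$. The functions $\nu$ and $v'$, which grow logarithmically, have order $-1/4$.

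**Lemma 5.1.**

(i) $\int ge^{-v}\sigma\,ds\le1+O(1/n)$. In particular, $\int(1-s^2)\sigma\,ds=O(1)$.

(ii) If $k$ has order $5$ and $j\ge1$ is a fixed integer, then

$$\int k\sigma e^{-ijn\theta}ds=-j^2n^2\int k\nu^2fe^{-ijn\theta}ds+O(1/n).$$

*Proof.* (i) Put $h=e^{-v}f$. Since $gv''=m=-g''$, we have

$$ge^{-v}(f''-2v'f'+v'^2f)=gh''-g''h.$$

The integral of the right side is $[gh'-g'h]_{-1}^1=(f(1)+f(-1))/2\le1$. The remaining part of $\sigma$ contributes $(n-1)^{-1}\int ge^{-v}v'^2f\,ds=O(1/n)$.

(ii) Suppose $b$ has order $2$. One integration by parts, using (5.1) and $|\theta'|=\nu$, shows that $\int bfe^{-ijn\theta}ds$ and $\int bf'e^{-ijn\theta}ds$ are $O(1/n)$. If $b$ has order $3$, one integration by parts followed by these two estimates gives $\int bfe^{-ijn\theta}ds=O(n^{-2})$. All boundary terms vanish.

We may therefore replace $\sigma$ by $f''$ with error $O(1/n)$. Furthermore,

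$$\int kf''e^{-ijn\theta}ds=\int f\big(k''-ijn(2k'\theta'+k\theta'')-j^2n^2k\nu^2\big)e^{-ijn\theta}ds.$$

Both $k''$ and $2k'\theta'+k\theta''$ have order $3$, and the assertion follows. ||

A classical inequality of Fejér says that the highest Fourier coefficient of a non-negative, non-constant trigonometric polynomial is at most half its mean. We will need the following asymptotic counterpart.

**Lemma 5.2.** Let $k$ be a fixed continuous complex function without zeros on $(-1,1)$, such that $k/(1-s^2)\to0$ at $\pm1$. Then

$$\Big|\int k\sigma e^{-in\theta}ds\Big|\le\frac12\int|k|\sigma\,ds+o(1).$$

*Proof.* We first show that the higher harmonics vanish. Precisely, if $b$ is continuous and $b/(1-s^2)\to0$ at $\pm1$, then

$$\int b\sigma e^{-ijn\theta}ds=o(1)\qquad\text{for each fixed }j\ge2.\tag{5.2}$$

By Lemma 5.1(i) and uniform approximation of $b/(1-s^2)$, we may assume that $b$ is $(1-s^2)^5$ times a polynomial. By Lemma 5.1(ii), it then suffices to estimate

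$$n^2\int b\nu^2\,\frac{P(z)}{E(z)^n}\Big(\frac{1\pm z}{E(z)}\Big)^{(j-1)n}ds,\qquad z=\pm\frac{1+s}{1-s}.\tag{5.3}$$

The integrand is holomorphic in that half of the unit $s$-disc where $\operatorname{Im}z>0$, and it is continuous on the closure. Move the path to the bounding semicircle $s=e^{i\beta}$. There $z=i|\cot(\beta/2)|$, and Lemma 3.1(ii) gives

$$\Big|\frac{1\pm z}{E(z)}\Big|^2\le\Big|\frac{1\pm z}{z+i}\Big|^2=\frac1{1+|\sin\beta|}.$$

Thus (5.3) is at most a constant times $n^2\int_0^\pi\sin^4\beta\,(1+\sin\beta)^{-n/2}d\beta=O(n^{-3})$ in modulus. This proves (5.2).

Now let $I=\int k\sigma e^{-in\theta}ds$. Choose $c$ with $|c|=1$ and $cI=-|I|$, and put $\xi=c(k/|k|)e^{-in\theta}$. Since $|\xi|=1$, non-negativity of the Fejér kernel gives

$$1+2\operatorname{Re}\sum_{j=1}^{L-1}(1-j/L)\,\xi^j\ge0.$$

Multiply by $|k|\sigma$ and integrate. Applying (5.2) with $b=|k|(k/|k|)^j$, we get for each fixed $L\ge 2$

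$$2(1-1/L)|I|\le\int|k|\sigma\,ds+o(1).$$

The integral on the right is bounded, and $L$ is arbitrary. ||

**Theorem 5.3.** $\limsup_{d\to\infty}d^2\rho^{-d}A_d\le C$.

*Proof.* Fix $0<\eta<1$. Apply Lemma 3.2 with $V=1/\Omega$, and call the resulting function $\psi$. By (2.4), $\psi(i)\ge(1-\eta)/K$.

Let $H=n^2P/E^n$. For $\operatorname{Im}z>0$, define on each side

$$k_z(s)=\frac{(1+t^2)\operatorname{Im}z}{|t-z|^2}\cdot\frac{\psi(t)\,m(s)}{\nu(s)^2}.$$

This function has order $5$, uniformly for $|z-i|\le\frac12$. Poisson's formula for the bounded holomorphic function $\psi H$, together with (2.6) and Lemma 5.1(ii), gives on this disc

$$\psi(z)H(z)=\frac{n^2}2\sum_\pm\int k_z\nu^2fe^{-in\theta}ds=-\frac12\sum_\pm\int k_z\sigma e^{-in\theta}ds+O(1/n).\tag{5.4}$$

Since $\psi$ has no zero on the disc, Lemma 5.1(i) shows that $H$ is bounded there, uniformly in $n$ and $p$. By Cauchy's estimate, $H(z)=H(i)+O(|z-i|)$ near $i$, with the same uniformity.

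At $z=i$ we have $|k_i|\le m/(\Omega\nu^2)=2ge^{-v}$. By Lemmas 5.2 and 5.1(i), each of the two integrals on the right of (5.4) has modulus at most $1+o(1)$. Hence

$$|H(i)|\le\frac K{1-\eta}+o(1).$$

Use these bounds in (3.1) for $|\alpha-\pi/2|\le\varepsilon$, and use $|P|\le|E|^n$ on the rest of the semicircle. By (3.2),

$$[p]\le\Big(\frac K{1-\eta}+O(\varepsilon)+o(1)\Big)\frac{M_d}{n^2}.$$

Apply Lemma 2.1, and let $d\to\infty$, then $\varepsilon\to0$, and finally $\eta\to0$. ||

Theorems 4.4 and 5.3 together prove Theorem 2.2.

## 6. Step Lengths and Numerical Values

Let $Y$ be a polytope in the non-negative orthant with a vertex at the origin. Let $p$ be a convex form of degree $2d$ with $p(e_i)>0$, and let $\ell>\max_Yp$. The level $\ell$ plays the part of $\phi_{\max}+\varepsilon$ in [5]. Tui's step along the $i$th axis, and the direct analogue of the step in Theorem 3.2 of [5], are

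$$\lambda_i^T=\sup\{\lambda\ge0\mid p(\lambda e_i)\le\ell\},\qquad\lambda_i^K=\sup\{\lambda\ge0\mid\phi(\lambda e_i,z)\le\ell\ \text{ for all }z\in Y\}.$$

For $d=1$ the second step is never the shorter one. This advantage is lost in high degree.

**Corollary 6.1.** The infimum of $\lambda_i^K/\lambda_i^T$ over all such data is $A_d^{-1/d}$. As $d\to\infty$, it tends to $2e^{-4G/\pi}=0.623\ldots$

*Proof.* By (2.3), $\phi(\lambda e_i,z)\le A_d(\lambda/\lambda_i^T)^d\ell$ for $z\in Y$. Thus the ratio is at least $A_d^{-1/d}$.

Conversely, let $0<A<A_d$. By Lemma 2.1 and scaling, there is a convex binary form with $p(e_1)=p(e_2)=1$ and $\phi(e_1,e_2)\ge A$. Let $Y$ be the triangle with vertices $0,e_1,e_2$, and let $\ell>1$. On both axes, $\lambda_i^T=\ell^{1/(2d)}$ and $\lambda_i^K\le(\ell/A)^{1/d}$. Let $\ell\to1$ and $A\to A_d$. The limit in $d$ follows from Theorem 2.2. ||

Numerical quadrature, which is not used in any proof, gives $K\approx1.04$ and $C\approx0.61$. The main term $C\rho^d/d^2$ is about $0.4$ at $d=8$, where the table in [4] ends. It is about $20$ at $d=20$ and about $5\times10^6$ at $d=50$. These figures are values of the asymptotic expression and are not bounds for the individual $A_d$.

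## R E F E R E N C E S

[1] Baran, M. "Homogeneous Extremal Function for a Ball in $\mathbb R^2$," Annales Polonici Mathematici, 71 (1999), 141–150.

[2] Chen, B., He, S., Li, Z. and Zhang, S. "On New Classes of Nonnegative Symmetric Tensors," SIAM Journal on Optimization, 27 (2017), 292–318.

[3] Dimant, V., Galicer, D. and Rodríguez, J.T. "The Polarization Constant of Finite Dimensional Complex Spaces is One," arXiv:1908.08107.

[4] El Khadir, B. "On Sum of Squares Representation of Convex Forms and Generalized Cauchy–Schwarz Inequalities," arXiv:1909.07546.

[5] Konno, H. "Maximization of a Convex Quadratic Function under Linear Constraints," IIASA Working Paper WP-74-76, December 1974.

[6] Reznick, B. "Blenders," arXiv:1008.4533.

[7] Szegő, G. Orthogonal Polynomials, 4th edition, American Mathematical Society, Providence, 1975.

[8] Totik, V. Weighted Approximation with Varying Weight, Lecture Notes in Mathematics 1569, Springer, Berlin, 1994.

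[9] Tui, H. "Concave Programming under Linear Constraints," Soviet Mathematics, 5 (1964), 1437–1440.
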